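# Diameter of integer polytopes with bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest diameter $\delta(d,k)$ of the graph of a polytope whose vertices are integer points of $[0,k]^d$. We prove that $\delta(d,k)\le 86\,d\sqrt{\log_2 d}\;k^{d/(d+1)}$ for all $d\ge2$ and $k\ge1$. For $d\ge3$, where the previous upper bounds were linear in $k$, we show that $\delta(d,k)$ lies between two absolute constant multiples of $d\,k^{d/(d+1)}$ once $k$ is large in terms of $d$. We also show that, for every $d\ge3$ and all large $k$, no zonotope attains $\delta(d,k)$. This disproves the structural part of a conjecture of Deza, Manoussakis and Onn. In fixed dimension the upper bound extends to variables with different ranges, and to mixed integer sets whose continuous variables occur in a fixed number of constraints.

*Keywords:* Integer programming; Lattice polytopes; Diameter; Zonotopes

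## 1. Introduction

Much of what is known about integer sets with two variables comes from walking along the edges of their convex hulls. Agra and Constantino [1] obtain the facets of 2-integer continuous knapsack polyhedra from such a walk, which is due to Hirschberg and Wong [2]. As the slope of the objective changes, the optimal vertex moves along integer directions, and no direction is used twice. Both features survive in higher dimension. We use them to find how long a walk must be when there are $d$ bounded integer variables and arbitrary constraints.

We consider the *lattice polytopes*

$$P=\operatorname{conv}(S),\qquad S\subseteq\{0,1,\dots,k\}^d .$$

The diameter of $P$ is the largest number of edges on a shortest path between two vertices. Let $\delta(d,k)$ be its maximum over all $S$. Logarithms are to base 2. For all $d\ge2$ and $k\ge1$ we prove that

$$\delta(d,k)\le 86\,d\sqrt{\log d}\;k^{d/(d+1)}. \tag{1}$$

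For every $d\ge3$ and all $k$ large enough in terms of $d$ we prove that

$$2^{-34}\,d\,k^{d/(d+1)}\le\delta(d,k)\le 86\,d\,k^{d/(d+1)}. \tag{2}$$

Finally, let $\delta_z(d,k)$ be the same maximum taken over lattice zonotopes, that is, Minkowski sums of segments with integer endpoints. For every $d\ge3$ there is $\varepsilon_d>0$ such that, for all large $k$,

$$\delta(d,k)\ge(1+\varepsilon_d)\,\delta_z(d,k). \tag{3}$$

Two questions motivate these results. The first is the growth of $\delta(d,k)$ in $k$. Naddef [3] showed that $\delta(d,1)=d$, and Kleinschmidt and Onn [4] that $\delta(d,k)\le dk$. The work of Del Pia and Michini [5] and of Deza and Pournin [6] lowered this to $dk-\lceil 2d/3\rceil-(k-3)$ for $k\ge3$. In the plane the true order is $k^{2/3}$ [7,8]. In any fixed dimension, Deza, Pournin and Sukegawa [9] showed that $\delta_z(d,k)$ has order $k^{d/(d+1)}$. To our knowledge no upper bound sublinear in $k$ was known for any $d\ge3$; see [10] for an account of the gap. Inequality (1) closes it in every fixed dimension, and (2) also gives the dependence on $d$.

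The second question is which polytopes are extremal. Deza, Manoussakis and Onn [11] conjectured that $\delta(d,k)=\delta_z(d,k)$ and that $\delta(d,k)\le\lfloor (k+1)d/2\rfloor$. By (3) the first statement fails in every dimension above two. By (2) and Lemma 12 it fails by a factor of order $d$. The second statement follows from (1) when $k\ge(172\sqrt{\log d})^{d+1}$, and we do not settle it for smaller $k$.

In Section 2 we prove the upper bounds, in three steps:

(i) join a given vertex to the optimum of a random objective by a parametric path;

(ii) bound the number of long edges of this path that make little progress, one scale of the initial objective at a time;

(iii) show that all but a few lattice vectors occupy a small number of these scales.

Paths between a fixed and a random objective were used by Dadush and Hähnle [12]. Charging edges to a perimeter or to a mean width appears in [13,14], and the division into short and long lattice vectors underlies [7–9]. Our paths need not be monotone for a prescribed objective. Black [15] has shown that monotone paths can require exponentially many edges in $d$ already for $k=3$.

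In Section 3 we prove the lower bound in (2) with sums of random polytopes. Section 4 proves (3). Section 5 treats variables with different ranges and sets with continuous variables. We have not optimized the constants.

## 2. An upper bound on the diameter

Throughout this section $d\ge2$, $\Lambda\subset\mathbb R^d$ is a lattice and $P$ is a polytope with vertices in $\Lambda$. The Euclidean norm is written $\|\cdot\|$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, with density $\varphi$, and put

$$w=\mathbb E\max_{y\in P}g\cdot y .$$

If $P\subseteq[0,k]^d$ then

$$w\le dk\,\mathbb E\max\{g_1,0\}\le0.4\,dk. \tag{4}$$

The normal cone $K_F$ of a face $F$ is the set of objectives that are maximized over $P$ at every point of $F$. Its dimension is $d-\dim F$.

Fix a vertex $v^0$. Choose an objective $c$ whose only maximizer is $v^0$ and such that $c\cdot u\ne0$ for all nonzero $u\in\Lambda$. For an edge $e$, let $u_e$ be the difference of its endpoints, with the sign chosen so that $c\cdot u_e>0$. We call $-g\cdot u_e$ the *gain* of $e$.

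**Lemma 1.** *With probability one, as $\tau$ decreases from $+\infty$ to $0$, the faces maximizing $g+\tau c$ form a path $\Gamma$ from $v^0$ to the unique maximizer of $g$. The edges of $\Gamma$ are pairwise non-parallel and have positive gains. The expected sum of these gains is $w$.*

**Proof.** If $\dim F\ge2$ then $K_F+\mathbb Rc$ has measure zero. So, with probability one, every optimal face is a vertex or an edge, and it is a vertex for $\tau=0$. For large $\tau$ it is $v^0$.

An edge $e$ can be optimal only for $\tau=-g\cdot u_e/(c\cdot u_e)$. At that value the optimal vertex moves by $-u_e$, and the gain is $\tau\,c\cdot u_e>0$. Parallel edges give the same value of $\tau$, so at most one of them is used. The gains add up to $\max_{y\in P}g\cdot y-g\cdot v^0$, whose expectation is $w$. □

The next lemma is a shifted form of the classical formula that expresses the mean width through edge lengths and external angles. Integrals over $K_e$ are taken with respect to $(d-1)$-dimensional volume.

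**Lemma 2.** *For every $z\in\mathbb R^d$,*

$$\sum_e\|u_e\|\int_{K_e}\varphi(\theta-z)\,d\theta\le w,$$

*where the sum runs over all edges of $P$.*

**Proof.** Let $y(\theta)$ be the maximizer of $\theta$, which is unique for almost all $\theta$. The function $\psi(\theta)=\varphi(\theta-z)$ satisfies $\nabla\psi=-(\theta-z)\psi$. Summing over the vertices $v$,

$$\mathbb E\,[g\cdot y(g+z)]=-\sum_v\int_{K_v}v\cdot\nabla\psi .$$

Apply the divergence theorem in each cone. The facets of $K_v$ are the cones $K_e$ of the edges $e=[v,v']$, with outer normal $(v'-v)/\|u_e\|$. The two cones that share $K_e$ together contribute $\|u_e\|\int_{K_e}\psi$. Hence the sum in the statement equals $\mathbb E\,[g\cdot y(g+z)]$, which is at most $w$. □

**Lemma 3.** *Let $s,\gamma,r>0$. The expected number of edges $e$ of $\Gamma$ with gain at most $\gamma$, with $\|u_e\|\ge r$ and with $s\le c\cdot u_e<2s$ is at most $2\gamma w/r^2$.*

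**Proof.** Let $e$ satisfy the last two conditions. If $e$ lies on $\Gamma$ with gain at most $\gamma$, then $g=\theta-\tau c$ for some $\theta\in K_e$ and $0<\tau\le\gamma/s$. The map $(\theta,\tau)\mapsto\theta-\tau c$ has Jacobian

$$\frac{c\cdot u_e}{\|u_e\|}\le\frac{2s\|u_e\|}{r^2}.$$

The probability of this event is therefore at most

$$\frac{2s}{r^2}\int_0^{\gamma/s}\|u_e\|\int_{K_e}\varphi(\theta-\tau c)\,d\theta\,d\tau .$$

Sum over $e$ and apply Lemma 2 with $z=\tau c$. □

It remains to count the values of $s$ that are needed. Fix $R>0$ and a number $n$ such that at most $n$ vectors of $\Lambda$ have norm at most $R$. For $j\ge1$ put

$$B_j=\{u\in\Lambda:\ c\cdot u>0,\ \|u\|\le2^jR\}.$$

Let $L_j$ be the least number of intervals $[s,2s)$ whose union contains $c\cdot u$ for all $u\in B_j$, with at most $2^{-j}n$ exceptions.

**Lemma 4.** *For every $j\ge1$ we have $L_j\le d\,(10j+\log d)$.*

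**Proof.** First, any ball of radius $tR$ contains at most $(2t+1)^dn$ lattice points. To see this, take a maximal set of its lattice points with mutual distances greater than $R$. By comparing volumes, this set has at most $(2t+1)^d$ elements. Every lattice point of the ball lies within distance $R$ of one of them.

We may assume that $|B_j|>2^{-j}n$. Let $U$ consist of $0$ and the $\lfloor2^{-j}n\rfloor$ vectors of $B_j$ with the smallest values $c\cdot u$, so that $|U|>2^{-j}n$. Let $b_1$ be the vector of $B_j\setminus U$ with the smallest value. As long as possible, let $b_{i+1}$ be the vector of $B_j$ with the smallest value that is at least $2c\cdot b_i$. This gives vectors $b_1,\dots,b_L$, and $L_j\le L$.

By induction, $c\cdot b_i-\sum_{l<i}c\cdot b_l\ge c\cdot b_1$. Hence the sums $\sum_{i\in I}c\cdot b_i$ for two different sets $I\subseteq\{1,\dots,L\}$ differ by at least $c\cdot b_1$. Since $0\le c\cdot u<c\cdot b_1$ on $U$, the vectors

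$$u+\sum_{i\in I}b_i,\qquad u\in U,\quad I\subseteq\{1,\dots,L\},$$

are all distinct.

For a uniformly random $I$, the expected squared distance from $\sum_{i\in I}b_i$ to $\frac12\sum_ib_i$ is $\frac14\sum_i\|b_i\|^2$. So this distance is at most $2^jR\sqrt L$ for at least half of the sets $I$. Thus a ball of radius $2^{j+1}R\sqrt L$ contains at least $2^{L-1-j}n$ lattice points, and

$$2^{L-1-j}\le\bigl(2^{j+3}\sqrt L\bigr)^d .$$

Taking logarithms and using $\log L\le\log d+L/d$, we get

$$L/2\le j+1+d(j+3)+\tfrac d2\log d\le5jd+\tfrac d2\log d .\qquad\square$$

**Proposition 5.** *Suppose that $L_j\le11jd\ell$ for all $j\ge1$ and all choices of $c$; by Lemma 4 this holds with $\ell=\log d$. Then the diameter of $P$ is at most*

$$4n+26\sqrt{d\ell}\;w/R. \tag{5}$$

**Proof.** Let $\gamma>0$. We divide the edges of $\Gamma$ into three classes.

The first class contains the edges for which $\|u_e\|\le R$, or $u_e$ is one of the exceptions in the definition of some $L_j$. The vectors $u_e$ along $\Gamma$ are distinct, so this class has at most $n+\sum_{j\ge1}2^{-j}n=2n$ edges.

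The second class contains the other edges with gain greater than $\gamma$. By Lemma 1 its expected size is at most $w/\gamma$.

Each remaining edge satisfies $2^{j-1}R<\|u_e\|\le2^jR$ for some $j\ge1$, and $c\cdot u_e$ lies in one of the $L_j$ intervals. By Lemma 3 the expected number of these edges is at most

$$\sum_{j\ge1}L_j\,\frac{2\gamma w}{4^{j-1}R^2}\le\frac{88\,d\ell\gamma w}{R^2}\sum_{j\ge1}\frac j{4^j}\le\frac{40\,d\ell\gamma w}{R^2}.$$

With $\gamma=R/\sqrt{40d\ell}$, the expected length of $\Gamma$ is at most $2n+13\sqrt{d\ell}\,w/R$. For the same $g$, the paths from any two vertices end at the same vertex. This gives (5). □

We now take $\Lambda=\mathbb Z^d$. In every dimension $d\ge1$, and for $r\ge1$,

$$|\{u\in\mathbb Z^d:\|u\|\le r\sqrt d\}|\le(2\pi e)^{d/2}(r+\tfrac12)^d\le(7r)^d, \tag{6}$$

because the unit cubes centred at these points lie in a ball of radius $(r+\frac12)\sqrt d$. For $\rho\ge8$ we may therefore choose

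$$R=\rho\sqrt d/8,\qquad n=\rho^d. \tag{7}$$

**Lemma 6.** *With the choice (7) and $\rho\ge4d^d$, we have $L_j\le11jd$ for all $j\ge1$.*

**Proof.** For $2^j\ge d$ this follows from Lemma 4, so let $2^j<d$. After scaling $c$ and permuting coordinates we may assume that $|c_d|=\|c\|_\infty=1$. Put $s=2^{-jd-2}\rho$, so that $s\ge1$.

By (6) in dimension $d-1$, the first $d-1$ coordinates of a vector in $B_j$ can be chosen in at most

$$(2^j\rho)^{d-1}\Bigl(\frac d{d-1}\Bigr)^{(d-1)/2}\le2(2^j\rho)^{d-1}$$

ways. Each choice leaves at most $s+1\le2s$ values of $u_d$ with $0<c\cdot u<s$. Hence at most $2^{-j}\rho^d$ vectors of $B_j$ have $c\cdot u<s$, and we take them as the exceptions. The others satisfy

$$s\le c\cdot u\le2^jR\sqrt d=d\,2^{jd+j-1}s .$$

So $L_j\le jd+j+\log d\le3jd$. □

**Theorem 7.** *Inequality (1) holds for all $d\ge2$ and $k\ge1$. If moreover $k\ge(4d^d)^{d+1}$, then $\delta(d,k)\le86\,d\,k^{d/(d+1)}$.*

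**Proof.** Put $\rho=k^{1/(d+1)}$. If $\rho<8$, the bound of [4] gives $\delta(d,k)\le dk\le8d\rho^d$. Otherwise (4), (5) and (7) give

$$\delta(d,k)\le4\rho^d+83.2\sqrt\ell\,d\rho^d\le86\sqrt\ell\,d\rho^d .$$

We may always take $\ell=\log d$. By Lemma 6 we may take $\ell=1$ when $\rho\ge4d^d$. □

## 3. A lower bound of the same order

The constructions of this section and the next rest on the following standard fact.

**Remark 8.** Let $P=Q_1+\dots+Q_N$. The face of $P$ that maximizes an objective is the sum of the corresponding faces of the summands. Hence each vertex of $P$ is, in a unique way, a sum of vertices of the summands, which we call its *components*. If no two summands have parallel edges, then a step along an edge of $P$ moves exactly one component along an edge of its summand.

The convex hull of $M$ random points in a square has on the order of $\log M$ vertices [16]. In higher dimension the graph of such a hull may have many shortcuts. We show that a path cannot use the shortcuts of many independent hulls at the same time.

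Let $d\ge3$ and $M=2^{d+20}$, and let $h\ge1000\,dM^2$ be an integer. Choose $x^1,\dots,x^M$ independently and uniformly in $[0,1)^d$, and put

$$Q=\operatorname{conv}\{\lfloor hx^1\rfloor,\dots,\lfloor hx^M\rfloor\},$$

with coordinatewise rounding. The *level* of a point $y\in Q$ is $\log(y_1+1)$.

**Lemma 9.** (i) *For every $\theta\ne0$ there is a number $a(\theta)$ such that, with probability at least $0.95$, the objective $\theta$ has a unique maximizer on $Q$ and its level lies in $[a(\theta),a(\theta)+8]$.*

(ii) *With probability at least $0.95$, the lowest level in $Q$ is at most $\log(5h/M)$ and the highest is at least $\log(h/2)$.*

**Proof.** We use Prékopa's theorem [17]: integrating a log-concave function over some of its variables gives a log-concave function. It shows that $F(t)=\Pr(\theta\cdot x^1\le t)$ is log-concave.

Let $x^*$ be the point among $x^1,\dots,x^M$ that maximizes $\theta$. Its density on the cube is $MF(\theta\cdot x)^{M-1}$, which is log-concave. By the same theorem $\Phi(t)=\Pr(x_1^*>t)$ is log-concave. Choose $\mu>0$ with $\Phi(\mu)=1/2$. Since $\Phi(0)=1$, we have $\Phi(\mu/16)\ge2^{-1/16}$ and $\Phi(8\mu)\le2^{-8}$. Thus

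$$\Pr(\mu/16\le x_1^*\le8\mu)\ge0.953 .$$

For $i\ne l$, the probability that $|\theta\cdot(x^i-x^l)|\le2\|\theta\|_1/h$ is at most $4d/h$. This follows by conditioning on everything except a coordinate of $x^i$ in which $\theta$ is largest in absolute value. So, except with probability $2dM^2/h\le0.002$, rounding preserves the strict order of the values $\theta\cdot x^i$. In that case $\lfloor hx^*\rfloor$ is the unique maximizer on $Q$.

Put $A=\max\{1,h\mu/16\}$. If $\mu/16\le x_1^*\le8\mu$, then $A\le\lfloor hx_1^*\rfloor+1\le129A$. This proves (i) with $a(\theta)=\log A$.

For (ii), with probability at least $1-e^{-4}-2^{-M}$ some $x^i_1$ is at most $4/M$ and some is at least $1/2$. The claim follows because $h\ge M$. □

**Lemma 10.** *Two independent copies of $Q$ have a pair of parallel edges with probability at most $14\cdot3^dM^4h^{-d}$.*

**Proof.** Two parallel nonzero integer vectors in $[-h,h]^d$ have the form $pz$ and $qz$, with $p,q\in\mathbb Z$ and $z\in\mathbb Z^d$. For a given $r=\max\{|p|,|q|\}\le h$ there are at most $8r$ choices of $(p,q)$ and at most $(3h/r)^d$ choices of $z$. Since $d\ge3$, the number of such pairs of vectors is at most $14\cdot3^dh^d$.

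The difference of two rounded points takes each value with probability at most $h^{-d}$. There are at most $M^4$ ways of choosing two points in each copy, and the union bound gives the result. □

**Theorem 11.** *For every $d\ge3$ and all $k$ large enough in terms of $d$, we have $\delta(d,k)\ge2^{-34}\,d\,k^{d/(d+1)}$.*

**Proof.** Put

$$H=1400\cdot3^dM^4,\qquad h=\lceil(Hk)^{1/(d+1)}\rceil,\qquad N=\lfloor k/h\rfloor .$$

Then $N\le h^d/H$. As $k\to\infty$ with $d$ fixed, $h\to\infty$ and $N\sim h^d/H$.

The hyperplanes orthogonal to the nonzero differences of points of $\{0,\dots,h-1\}^d$ divide $\mathbb R^d$ into at most $(2h)^{d^2}$ open cells. Let $\Theta$ contain one objective from each cell.

**Claim 1.** *For large $k$ there are outcomes $Q_1,\dots,Q_N$ of $Q$ such that:*

(a) *for each $\theta\in\Theta$, the event of Lemma 9(i) fails for at most $N/10$ of them;*

(b) *the event of Lemma 9(ii) fails for at most $N/10$ of them;*

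(c) *at most $N/10$ of them have an edge parallel to an edge of another.*

*Proof of Claim 1.* Take independent copies. By Hoeffding's inequality, (a) or (b) fails with probability at most $(|\Theta|+1)e^{-N/200}$, which tends to zero. By Lemma 10, a given copy has an edge parallel to an edge of another with probability at most $0.01$. By Markov's inequality, (c) fails with probability at most $0.1$. This proves the claim.

Discard the polytopes counted in (c), and let $P$ be the sum of the others. It is a lattice polytope in $[0,k]^d$ with at least $0.9N$ summands, and Remark 8 applies. Every vertex $v$ of $P$ is the unique maximizer of some $\theta\in\Theta$. Choose such a $\theta$ and write $a(v)=a(\theta)$. By (a), all but at most $N/10$ components of $v$ have level in $[a(v),a(v)+8]$.

**Claim 2.** *If $v$ and $v'$ are at distance less than $0.7N$, then $|a(v)-a(v')|\le8$.*

*Proof of Claim 2.* The two vertices share more than $0.2N$ components. The level of one of these lies in both intervals, which proves the claim.

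Let $v^-$ and $v^+$ be vertices of $P$ that minimize and maximize $y_1$. Their components have, respectively, the lowest and the highest levels in their summands. By (a) and (b),

$$a(v^-)\le\log(5h/M),\qquad a(v^+)+8\ge\log(h/2).$$

Hence $a(v^+)-a(v^-)\ge\log M-12=d+8$.

A path with $T$ edges from $v^-$ to $v^+$ can be cut into at most $2T/N+1$ pieces of length at most $\lceil N/2\rceil$. Claim 2 gives $8(2T/N+1)\ge d+8$, that is, $T\ge dN/16$. Finally, $H\le2^{91+6d}\le2^{28(d+1)}$, so $N\ge2^{-30}k^{d/(d+1)}$ for large $k$. □

Theorems 7 and 11 together give (2).

## 4. Comparison with zonotopes

A lattice zonotope is a translate of a sum of segments $[0,u]$ with integer generators $u$. After merging parallel segments, its diameter equals the number of generators.

For a positive integer $p$, let $Z_p$ be the primitive zonotope of [11]. Its generators are the primitive vectors with $\|u\|_1\le p$, one from each pair $\pm u$. Let $n_p$ be their number. By symmetry $Z_p$ has the same width $k_p$ in every coordinate, and the $\ell_1$-norms of its generators add up to $dk_p$. The next lemma is a simple form of the estimates in [9].

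**Lemma 12.** (i) *For every $p$ we have $\delta_z(d,k)\le n_p+d(k-k_p)/p$.*

(ii) *If $k\ge9^{d+1}$ then $\delta_z(d,k)\le10\,k^{d/(d+1)}$.*

**Proof.** Let $u^1,\dots,u^n$ be the pairwise non-parallel generators of a lattice zonotope in $[0,k]^d$. Then $\sum_i\|u^i\|_1\le dk$, and so

$$n-dk/p\le\sum_i\bigl(1-\|u^i\|_1/p\bigr)\le n_p-dk_p/p .$$

This is (i).

For $r\ge1$, comparing volumes shows that at most $(3dr)^d/d!\le(9r)^d$ integer vectors have $\|u\|_1\le dr$. At most $k/r$ generators are longer than this. Taking $r=k^{1/(d+1)}/9$ gives (ii). □

Part (ii) and Theorem 11 show that $\delta(d,k)/\delta_z(d,k)$ is at least an absolute constant times $d$ when $k$ is large. This separates the two quantities only in high dimension. To reach every $d\ge3$ we add cuboctahedra to $Z_p$. Each forces as many steps as segments of the same total width, and among suitably tilted copies one is forced to take an extra step.

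Let $e_1,\dots,e_d$ be the unit vectors and let $\eta>0$ be small. A *type* is a triple $(\alpha,\beta,f)$ with $\alpha,\beta\in\{-1,1\}$ and $f\in\{\pm e_i:i\ne3\}$. There are $q=8(d-1)$ types. For a given type put $z=\eta(e_3-8f)$ and

$$\begin{aligned}t_1&=\alpha(e_1+e_2)+e_3+z,&\qquad t_2&=-\beta(e_1-e_2)-e_3-z,\\ t_3&=-\alpha(e_1+e_2)+e_3,&t_4&=\beta(e_1-e_2)-e_3 .\end{aligned}$$

Given a scale $\sigma>0$, choose integer points $t'_1,\dots,t'_4$ within $\ell_1$-distance $\eta\sigma/3$ of $\sigma t_1,\dots,\sigma t_4$. Choose integer points $u^4,\dots,u^d$ within the same distance of $4\sigma e_4,\dots,4\sigma e_d$. For small $\eta$ the set $T=\operatorname{conv}\{t'_1,\dots,t'_4\}$ is a tetrahedron.

A *block* of the given type consists of the cuboctahedron $T+(-T)$ and the $d-3$ segments $[0,u^i]$. A *group* consists of one block of each type.

**Lemma 13.** *Let $d\ge3$, and let $P$ be the sum of $Z_p$ and of all the polytopes in $G$ groups. If no two summands have parallel edges, then the diameter of $P$ is at least $n_p+G(dq+1)$.*

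**Proof.** The vertices of $T+(-T)$ are the points $t'_a-t'_b$ with $a\ne b$, which we write as $(a,b)$. A proper face is the difference of two disjoint faces of $T$, and its dimension is the sum of their dimensions. So an edge changes only one of the two indices. A path from $(1,2)$ to $(2,1)$ therefore has at least three edges, and at least four if it visits $(3,4)$.

On every tetrahedron the objective $e_3$ has unique maximizer $t'_1$ and unique minimizer $t'_2$. Take a generic $c$ close to $e_3$, and consider any path in $P$ from the maximizer of $c$ to the maximizer of $-c$. Each segment component has to move, and each cuboctahedron component has to go from $(1,2)$ to $(2,1)$. By Remark 8 this accounts for $n_p+Gdq$ edges. We find one more edge in each group.

The union of the normal cones of the vertices on the path, with the origin removed, is connected. It contains $c$ and $-c$, so it meets the boundary of the cone

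$$\{\theta:\ 4|\theta_i|<\theta_3\text{ for all }i\ne3\}.$$

Hence some vertex $v$ of the path maximizes an objective $\theta$ with $\theta_3=1$ and $\max_{i\ne3}|\theta_i|=1/4$. Choose a type with

$$\theta\cdot f=1/4,\qquad\alpha(\theta_1+\theta_2)\le0,\qquad\beta(\theta_1-\theta_2)\le0 .$$

For this type $\theta\cdot z=-\eta$, and

$$\begin{aligned}\theta\cdot t_3&=1+|\theta_1+\theta_2|,&\qquad\theta\cdot t_1&=1-|\theta_1+\theta_2|-\eta,\\ \theta\cdot t_4&=-1-|\theta_1-\theta_2|,&\theta\cdot t_2&=-1+|\theta_1-\theta_2|+\eta .\end{aligned}$$

So $t_3$ is the maximizer and $t_4$ the minimizer, each by a margin of at least $\eta$. Since $\|\theta\|_\infty=1$, the points $t'_3$ and $t'_4$ are the unique maximizer and minimizer on $T$. In every group, the component of $v$ in the cuboctahedron of this type is thus $(3,4)$. That component takes at least four steps. □

**Theorem 14.** *For every $d\ge3$ there is $\varepsilon_d>0$ such that (3) holds for all $k$ large enough in terms of $d$.*

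**Proof.** All implied constants depend only on $d$. For $\eta=0$, the edges of $\operatorname{conv}\{\sigma t_1,\dots,\sigma t_4\}$ have $\ell_1$-norm $4\sigma$. Its width is $2\sigma$ in the first three coordinates and zero in the others. Each $t'_a$ lies within $\ell_1$-distance $10\eta\sigma$ of the corresponding vertex of that tetrahedron.

It follows that all edge vectors in a block have $\ell_1$-norm at least $(4-20\eta)\sigma$. The sum of a block has width at most $(4+(40+d)\eta)\sigma$ in each coordinate.

Put $\sigma=p/(4-21\eta)$, so that these edge vectors have $\ell_1$-norm greater than $p$. Fix $\eta$ so small that the sum of a group has width at most

$$W=\Bigl(q+\frac1{2d}\Bigr)p$$

in each coordinate.

We choose the integer points of $G$ groups one at a time, each from the cube of side $2\eta\sigma/(3d)$ centred at its target. A new point creates at most three edge vectors. We require them to be primitive, and different from all earlier edge vectors and their negatives.

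In a cube of side proportional to $p$ that lies within distance $O(p)$ of the origin, the proportion of primitive vectors is $1/\zeta(d)+o(1)$, by Möbius inversion. This exceeds $0.8$ for large $p$. So the first requirement excludes less than 60% of the candidates. The second excludes at most $6q(d+3)G$ of them. Hence there is $\varepsilon>0$ such that the choice is possible whenever $p$ is large and $G\le\varepsilon p^d$. No two summands then have parallel edges, and no new edge is parallel to a generator of $Z_p$.

Given a large $k$, let $p$ be the least positive integer with $k-k_p\le\varepsilon p^{d+1}$. Since $k_p-k_{p-1}=O(p^d)$, we have $k-k_p=(\varepsilon-o(1))p^{d+1}$. Put $G=\lfloor(k-k_p)/W\rfloor$. Then $G$ has order $p^d$ and $G\le\varepsilon p^d$.

The polytope of Lemma 13 has width at most $k_p+GW\le k$ in each coordinate, so an integer translate of it lies in $[0,k]^d$. Lemmas 13 and 12(i) give

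$$\delta(d,k)\ge n_p+G(dq+1),\qquad\delta_z(d,k)\le n_p+(G+1)\bigl(dq+\tfrac12\bigr).$$

Thus $\delta(d,k)-\delta_z(d,k)\ge G/2-O(1)$, while $\delta_z(d,k)=O(p^d)=O(G)$. □

## 5. Other integer and mixed integer sets

In knapsack and flow models the integer variables usually have different ranges. Proposition 5 holds for any lattice, so it covers this case too.

**Proposition 15.** *Let $d\ge2$, let $k_1\ge\dots\ge k_d\ge1$ be integers, and put*

$$N=\max_{2\le j\le d}(k_1\cdots k_j)^{1/(j+1)},\qquad N'=\min\{k_2,N\}.$$

*The largest diameter of a lattice polytope in $[0,k_1]\times\dots\times[0,k_d]$ lies between $N'/8$ and $C_dN'$, where $C_d$ depends only on $d$.*

**Proof.** If $k_2<N$ we use the argument of [4]. Two vertices can be moved to a common face that minimizes or maximizes $y_i$ in at most $k_i$ steps in total. Doing this successively for $i=2,\dots,d$, within the current face, leaves a vertex or an edge. So the diameter is at most $dk_2$.

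If $k_2\ge N$, divide the $i$th coordinate by $k_i$ for each $i$. Then $w\le d$. Take $R=1/N$, and let $j\ge2$ be the last index with $k_j\ge N$. The number of lattice vectors of norm at most $R$ is at most $3^dk_1\cdots k_j/N^j\le3^dN$. Now (5) gives the upper bound.

For the lower bound, consider the integer vectors with $0\le u_i\le k_i/N'$ for all $i$ whose first two coordinates are positive and coprime. They are pairwise non-parallel. More than half of the pairs in any set $\{1,\dots,a\}\times\{1,\dots,b\}$ are coprime, because the sum of $p^{-2}$ over the primes is less than $1/2$. So for each $j\ge2$ there are at least $k_1\cdots k_j/(8N'^{\,j})$ such vectors. For the index that defines $N$ this is at least $N'/8$. Any $\lceil N'/8\rceil\le N'$ of them generate a zonotope inside the box. □

We end with the mixed integer case. In [1] every vertex lies in one of two faces on which the continuous variable is determined by the integer ones. The same observation transfers our upper bounds to sets of the form

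$$X=\{(y,s)\in S\times\mathbb R^q:\ Ay+Bs\le b\},\qquad S\subseteq\{0,\dots,k\}^d,$$

where $B$ has $m$ rows and rank $q$. Constraints on $y$ alone are absorbed in $S$ and do not count towards $m$.

**Proposition 16.** *If $X\ne\emptyset$, the diameter of $\operatorname{conv}(X)$ is less than $\binom mq(\delta(d,k)+1)$. In particular it is $O(k^{d/(d+1)})$ for fixed $d\ge2$ and $m$.*

**Proof.** The finitely many nonempty fibres of $X$ have the same pointed characteristic cone. Hence $\operatorname{conv}(X)$ is a pointed polyhedron, and its graph is connected.

Each vertex is a vertex of its fibre, so it satisfies with equality $q$ constraints whose rows in $B$ are independent. On the face defined by these equations, $s$ is an affine function of $y$. This face is therefore affinely isomorphic to a lattice polytope in $[0,k]^d$. A shortest path has at most $\delta(d,k)+1$ vertices in each of these at most $\binom mq$ faces. □

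**Example 17.** For a continuous knapsack constraint $a\cdot y\le D+s$ with $s\ge0$, we have $m=2$ and $q=1$. The diameter is at most $2\delta(d,k)+1$, whatever other constraints are imposed on $y\in\{0,\dots,k\}^d$.

Some restriction on $m$ is necessary. The graph of

$$\operatorname{conv}\{(y,s):\ y\in\{0,\dots,k\}^d,\ s\ge y_1^2+\dots+y_d^2\}$$

is the $d$-dimensional grid, whose diameter is $dk$. So one continuous variable that occurs in many constraints can restore linear growth in $k$.
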